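\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[The Gibbs sampler for the 1-D Potts model]{The spectral gap of the Gibbs sampler for the free ferromagnetic Potts chain, within a factor two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60J22, Secondary: 60J10, 82C20.}
\keywords{Gibbs sampler, Spectral gap, Potts model, Generalized Ising model, Duality.}

\begin{abstract}
Let $\beta_1$ be the second largest eigenvalue of the random scan Gibbs sampler for the ferromagnetic $N$-state Potts (generalized Ising) model on a path of $n$ sites, with free ends and no external field. For all $n,N\ge2$, all temperatures and all positive couplings, we prove that $1-\beta_1$ lies between $1/2$ and $1$ times the gap of the two-state chain with the same correlations, which is given by an explicit tridiagonal matrix. Both constants are optimal. For equal couplings we give closed-form bounds. They improve the gap bound of Helali (2018) by a factor of at least $n$, and for three states they are within a factor $9/8$ of the true gap as $n\to\infty$. At fixed correlations we also identify the infimum of the gap over $N$.
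\end{abstract}
\maketitle

\section*{Introduction}
The Potts model is the version of the Ising model in which a site carries one of $N$ colors. Throughout, $n\ge2$, $N\ge2$ and $\chi=\Z_N^n$. At temperature $T>0$ and with couplings $J_1,\dots,J_{n-1}>0$, the one-dimensional model is
$$\pi(x)=\frac1{Z_T}\exp\Big\{\frac1T\sum_{k=1}^{n-1}J_k\big(\one_{\{x_k=x_{k+1}\}}-\one_{\{x_k\ne x_{k+1}\}}\big)\Big\},\qquad x\in\chi .$$
We call it \emph{homogeneous} when all $J_k$ equal $1$. It is convenient to describe $\pi$ by its nearest neighbor correlations $\bt=(\theta_1,\dots,\theta_{n-1})\in(0,1)^{n-1}$:
\begin{equation}\label{markov}
\theta_k=\frac{e^{2J_k/T}-1}{e^{2J_k/T}+N-1},\qquad
\pi(x)=\frac1N\prod_{k=1}^{n-1}\Big(\theta_k\one_{\{x_k=x_{k+1}\}}+\frac{1-\theta_k}N\Big).
\end{equation}

One step of the Gibbs sampler picks a site uniformly and redraws its color from $\pi$ conditioned on the other sites. Its transition operator is $P=\frac1n\sum_{i=1}^nE_i$, where $E_i$ is the conditional expectation given $(x_j)_{j\ne i}$. Each $E_i$ is an orthogonal projection of $L^2(\pi)$. Hence, as is well known (see \cite{DGU}), the eigenvalues of $P$ satisfy
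$$1=\beta_0>\beta_1\ge\dots\ge\beta_{|\chi|-1}\ge0 .$$
We study the rescaled gap
\begin{equation}\label{gap}
g_N(\bt):=n(1-\beta_1)=\min_{f\text{ nonconstant}}\frac{\sum_{i}\|f-E_if\|_{L^2(\pi)}^2}{\Var_\pi f}.
\end{equation}
With $\beta^*=\max\{\beta_1,|\beta_{|\chi|-1}|\}$, the link to the rate of convergence is the following result from \cite{DS}.

\begin{theo}[Diaconis and Stroock 1991]\label{thDS}
An irreducible chain $P$ on $\chi$ that is reversible for $\pi$ satisfies
$4\|P^k(x,\cdot)-\pi\|_{var}^2\le\frac{1-\pi(x)}{\pi(x)}(\beta^*)^{2k}$ for every $x\in\chi$ and $k\ge1$.
\end{theo}

The path method of \cite{DS} was applied to Gibbs samplers by Ingrassia \cite{Ing}, and to the two-state chain by Shiu and Chen \cite{SC}. Helali \cite[Theorems 2 and 3]{Hel} extended the latter work to the homogeneous model with $N$ states and obtained
\begin{equation}\label{helali}
\beta_1<1-\frac1{n^2}\,\frac{Ne^{-4/T}}{1+(N-1)e^{-4/T}} .
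\end{equation}

More than \eqref{helali} is known in two respects. First, for fixed $N$ and $T$ the true order of $1-\beta_1$ is $1/n$. This fact about one-dimensional systems goes back to Holley \cite{Hol} and Holley and Stroock \cite{HS89}, and it follows from block dynamics arguments (see \cite{Mar}). These arguments do not give matching bounds in $N$ and $T$. Second, for $N=2$ the sampler preserves linear functions, as Glauber \cite{Gla} observed, and Nacu \cite{Nacu} expressed $\beta_1$ exactly through an $n\times n$ matrix for arbitrary positive couplings. His proof uses linearity and monotonicity, and neither is available for $N\ge3$. Recent results for $N\ge3$ include cutoff at sufficiently high temperature \cite{YS} and an inverse gap $n^{1+o(1)}$ above the critical temperature in dimensions $d\ge2$ \cite{BGPZ}. In both, $N$ and $T$ are fixed.

Here we determine $g_N(\bt)$ within a factor two, simultaneously in all the parameters (Theorem \ref{thmain}). To our knowledge this is the first estimate for $N\ge3$ that is sharp up to a universal constant. For the homogeneous model we give closed-form bounds for three states (Theorem \ref{th3}) and for $N$ states (Theorem \ref{thN}). We also compute the best lower bound that depends on $\bt$ alone (Theorem \ref{thinf}), which shows that the factor two cannot be reduced.

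The proofs use no paths. In the Fourier basis $P$ becomes a nonnegative matrix, which describes particles that move, split, merge and die. We bound its spectral radius with explicit test functions. Several ingredients come from earlier work. Duality through Fourier coefficients is an idea of Holley and Stroock \cite{HS76}. Newman, Ravishankar and Schertzer \cite{NRS} relate the stochastic Potts chain to branching and coalescing walks with killing. That the extreme particles of a branching and coalescing system perform biased random walks is classical (see \cite{SS,HMT}). Obtaining finitely many colors as a projection of infinitely many is familiar for the voter model (see \cite{NRS2}). The new steps are the test functions, the treatment of cancellations between particles, and the comparison of the two-state chains with correlations $\theta_k$ and $\sqrt{\theta_k}$.

\section{Main result}
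\subsection{Two auxiliary matrices}
Put $\theta_0=\theta_n=0$. Whenever a site $i\in\{1,\dots,n\}$ is fixed, we write $s=\theta_{i-1}$ and $t=\theta_i$.

Let $B(\bt)$ be the $n\times n$ matrix whose only nonzero entries are
$$B_{i,i-1}=\frac{s(1-t^2)}{1-s^2t^2},\qquad B_{i,i+1}=\frac{t(1-s^2)}{1-s^2t^2},$$
and let $\mu(\bt)$ be its largest eigenvalue. This is Nacu's matrix for the path, and $g_2(\bt)=1-\mu(\bt)$ by \cite[Corollary 6]{Nacu}. Our proofs do not use this identity. We write $\sqrt{\bt}=(\sqrt{\theta_1},\dots,\sqrt{\theta_{n-1}})$.

The second matrix is built from the weights
\begin{equation}\label{weights}
a_i^-=\frac{s(1-t)}{1-st},\qquad a_i^+=\frac{t(1-s)}{1-st},\qquad b_i=\frac{(1-s)(1-t)}{1-st},
\end{equation}
whose sum is $1$. It acts on functions $\Phi$ on $\Delta=\{(l,r):1\le l\le r\le n\}$, extended by zero outside $\Delta$:
\begin{align*}
\cA\Phi(l,r)&=2\Phi(l,r)-(1-a_l^+)\Phi(l-1,r)-a_l^+\Phi(l+1,r)\\
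&\qquad\qquad\ \ -(1-a_r^-)\Phi(l,r+1)-a_r^-\Phi(l,r-1)\qquad\qquad(l<r),\\
\cA\Phi(i,i)&=\Phi(i,i)-a_i^-\Phi(i-1,i-1)-a_i^+\Phi(i+1,i+1)-b_i\Phi(i-1,i+1).
\end{align*}
The matrix $2I-\cA$ is nonnegative, so $\cA$ has a real eigenvalue. Let $\Gamma(\bt)$ be its smallest real eigenvalue. Given $\bt$, neither matrix depends on $N$.

\subsection{Bounds for the second largest eigenvalue}
We begin with three states.

\begin{theo}\label{th3}
For the homogeneous model with three states, every $n\ge2$ and every $T>0$,
$$\frac{8}{2e^{4/T}+2e^{2/T}+5}\ \le\ n(1-\beta_1)\ \le\ \frac{9}{2e^{4/T}+2e^{2/T}+5}+\frac3{3+(n-1)(e^{2/T}-1)} .$$
\end{theo}

For $N$ states and arbitrary couplings define
$$\eta=\Big(1+\sum_{k=1}^{n-1}\frac{\theta_k}{1-\theta_k}\Big)^{-1}=\frac N{N+\sum_{k}(e^{2J_k/T}-1)} .$$
In the homogeneous model all $\theta_k$ have a common value $\theta$, and we put
$$\gamma=\frac{(1-\theta)^2}{1+\theta^2}=\frac{N^2}{(e^{2/T}+N-1)^2+(e^{2/T}-1)^2},\qquad
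\delta=\frac{1+\theta^2}{1+(N-1)\theta^2}\in\Big[\frac2N,1\Big].$$
Finally, let
$$C(\delta)=\begin{cases}\dfrac12+2\delta^2,&0\le\delta\le\frac14,\\[2mm]
1-\dfrac{1-\delta}{1+\delta+\sqrt{\delta^2+2\delta}},&\frac14\le\delta\le1 .\end{cases}$$
This function increases from $C(0)=1/2$ to $C(1)=1$, and $C(2/3)=8/9$.

\begin{theo}\label{thN}
For the homogeneous model, all $n,N\ge2$ and every $T>0$,
$$\max\{C(\delta)\gamma,\ \eta\}\ \le\ n(1-\beta_1)\ \le\ \gamma+\eta .$$
\end{theo}

The two sides differ by a factor of at most $3$. Our principal result reduces this factor to $2$ and allows arbitrary couplings.

\begin{theo}\label{thmain}
For all $n,N\ge2$, $T>0$ and $J_1,\dots,J_{n-1}>0$,
$$\frac{1-\mu(\bt)}2\ \le\ 1-\mu(\sqrt{\bt})^2\ \le\ n(1-\beta_1)\ \le\ 1-\mu(\bt).$$
\end{theo}

\begin{cor}\label{corlow}
Under the same assumptions,
$$\eta\le n(1-\beta_1)\le\eta\Big(1+\sum_{k=1}^{n-1}\frac{1-\theta_k}{1+\theta_k}\Big).$$
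In particular, if $n$, $N$ and the couplings are fixed, then $n(1-\beta_1)\sim N/\sum_ke^{2J_k/T}$ as $T\to0$.
\end{cor}

\subsection{The best bound valid for every number of states}
In the next theorem $\bt$ is held fixed, so that $J_k/T$ varies with $N$ according to \eqref{markov}.

\begin{theo}\label{thinf}
\textup{a)} For every $n\ge2$ and $\bt\in(0,1)^{n-1}$,
$$\inf_{N\ge2}g_N(\bt)=\lim_{N\to\infty}g_N(\bt)=\Gamma(\bt).$$
\textup{b)} Let $\theta\in(0,1)$ and let $\Gamma_n=\Gamma(\theta,\dots,\theta)$ for the chain with $n$ sites. Then
$$\inf_{n\ge2}\Gamma_n=\lim_{n\to\infty}\Gamma_n=G(\theta):=
\begin{cases}\dfrac{1-3\theta}{1-\theta},&\theta<3-2\sqrt2,\\[3mm]
\dfrac{2(1-\sqrt\theta)^2}{1+\theta},&\theta\ge3-2\sqrt2 .\end{cases}$$
\end{theo}

\subsection{Bound for the distance to equilibrium}
Since $P$ has no negative eigenvalue, $\beta^*=\beta_1$. Theorems \ref{thDS} and \ref{thmain} therefore give the following.

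\begin{cor}
Under the assumptions of Theorem \ref{thmain}, for every $x\in\chi$ and $k\ge1$,
$$4\|P^k(x,\cdot)-\pi\|_{var}^2\le\frac{1-\pi(x)}{\pi(x)}\Big(1-\frac{1-\mu(\sqrt{\bt})^2}n\Big)^{2k}.$$
\end{cor}

\section{Discussion}
We first compare with \eqref{helali}. In the homogeneous model
$$\frac{Ne^{-4/T}}{1+(N-1)e^{-4/T}}=\frac{(1-\theta)^2}{1+(N-1)\theta^2}=\delta\gamma ,$$
so \eqref{helali} reads $n(1-\beta_1)>\delta\gamma/n$. Theorem \ref{thN} multiplies this bound by at least $nC(\delta)/\delta$. For $N\ge3$ we have $\delta<1$ and $C(\delta)>\delta$, so the gain exceeds $n$ at every temperature. As $T\to0$ the factor $nC(\delta)/\delta$ tends to $\frac{nN}2C(2/N)>nN/4$.

The usual explicit bound of order $1/n$ comes from Dobrushin's condition, that is, from one-step contraction in the Hamming distance. On a long homogeneous chain it gives $n(1-\beta_1)\ge1-2\alpha$, where $\alpha$ is the largest total variation influence of one neighbor on an inner site. Comparing equal neighbors with unequal neighbors shows that
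$$\alpha\ge\frac{\theta(1+(N-1)\theta)}{(1+\theta)(1+(N-1)\theta^2)},\qquad\text{so}\qquad
1-2\alpha\le\delta\gamma\,\frac{1-(N-1)\theta^2}{1-\theta^2}.$$
For $N\ge3$ this is always weaker than Theorem \ref{thN}, and it is void once $(N-1)\theta^2\ge1$.

The constants in Theorem \ref{thmain} are optimal, already for the homogeneous model. The upper bound is attained for $N=2$. It is also attained for $n=2$ and every $N$, because then $\mu(\sqrt{\bt})^2=\mu(\bt)=\theta_1$. For the lower bound, the row sums of $B$ are at most $2\theta/(1+\theta^2)$, so $1-\mu(\bt)\ge\gamma$. By Theorem \ref{thinf},
$$\inf_{n,N}\frac{g_N(\bt)}{1-\mu(\bt)}\le\frac{G(\theta)}\gamma\longrightarrow\frac12\qquad(\theta\to1).$$

We do not determine the exact value of $\beta_1$ for fixed $N\ge3$ and general $n$. For three states, Theorem \ref{th3} confines all limit points of $n(1-\beta_1)$ as $n\to\infty$ to $[\frac89\gamma,\gamma]$. Our results concern the exponential rate of convergence, and we do not claim that the prefactor in Theorem \ref{thDS} leads to the right mixing time.

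\section{Proofs of the main results}
We use the following standard facts (see \cite[Chapter 8]{HJ}). The spectral radius $r(M)$ of a nonnegative square matrix $M$ is an eigenvalue with a nonnegative eigenvector, which is positive if $M$ is irreducible. Moreover:
\begin{itemize}
\item[(P1)] if $F>0$ and $MF\le\lambda F$, then $r(M)\le\lambda$;
\item[(P2)] if $F\ge0$, $F\ne0$ and $MF\ge\lambda F$, then $r(M)\ge\lambda$.
\end{itemize}

\subsection{The sampler in the Fourier basis}
In addition to \eqref{weights}, put
$$d_i=\frac{(1-s)(1-t)}{1+(N-1)st},\qquad c_i=\frac{b_i-d_i}N\in\Big[0,\frac1N\Big].$$
Then $a_i^-+a_i^++Nc_i+d_i=1$. At the ends of the chain, $a_1^-=c_1=0$ and $a_n^+=c_n=0$.

Let $\omega$ be a primitive $N$-th root of unity. For $q\in\Z_N\setminus\{0\}$ we claim that
\begin{equation}\label{update}
E_i\,\omega^{qx_i}=a_i^-\omega^{qx_{i-1}}+a_i^+\omega^{qx_{i+1}}+c_i\sum_{j\in\Z_N}\omega^{jx_{i-1}+(q-j)x_{i+1}} .
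\end{equation}
Here and below, terms with coefficient zero are omitted. Indeed, by \eqref{markov} the left side equals
$$\frac{Nst\,\one_{\{x_{i-1}=x_{i+1}\}}\omega^{qx_{i-1}}+s(1-t)\omega^{qx_{i-1}}+t(1-s)\omega^{qx_{i+1}}}{Nst\,\one_{\{x_{i-1}=x_{i+1}\}}+1-st}.$$
This gives \eqref{update} for $i\in\{1,n\}$. It also gives it when $x_{i-1}\ne x_{i+1}$, since the sum over $j$ then vanishes. When $x_{i-1}=x_{i+1}$, both sides equal $(1-d_i)\omega^{qx_{i-1}}$.

We index the characters of $\chi$ by \emph{heights}:
$$\cH=\{h=(h_0,\dots,h_n)\in\Z_N^{n+1}:h_0=0\},\qquad\varphi_h(x)=\omega^{\sum_{i=1}^n(h_i-h_{i-1})x_i}.$$
The \emph{walls} of $h$ are the elements of $W(h)=\{i:h_{i-1}\ne h_i\}$. This set is empty only for $h=0$. Let $h^{i,u}$ be obtained from $h$ by replacing both $h_{i-1}$ and $h_i$ by $u$. For a function $F$ on $\cH\setminus\{0\}$, extended by $F(0)=0$, and for $i\in W(h)$, define
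\begin{align*}
Q_iF(h)&=a_i^-F(h^{i,h_i})+a_i^+F(h^{i,h_{i-1}})+c_i\sum_{u\in\Z_N}F(h^{i,u}),\\
\cL F(h)&=\sum_{i\in W(h)}\big(F(h)-Q_iF(h)\big).
\end{align*}
We call the three kinds of terms in $Q_i$ the \emph{left move}, the \emph{right move} and the \emph{splits} at $i$. No move of nonzero weight changes $h_0$ or $h_n$.

\begin{lem}\label{dual}
The matrix $M=I-\cL/n$, indexed by $\cH\setminus\{0\}$, is nonnegative and has spectral radius $\beta_1$. In particular, if $F>0$ and $\cL F\ge\lambda F$ on $\cH\setminus\{0\}$, then $g_N(\bt)\ge\lambda$.
\end{lem}
\begin{proof}
Nonnegativity follows from $|W(h)|\le n$. If $i\notin W(h)$, then $E_i\varphi_h=\varphi_h$. If $i\in W(h)$, then \eqref{update} with $q=h_i-h_{i-1}$ and $u=h_{i-1}+j$ gives
$$E_i\varphi_h=a_i^-\varphi_{h^{i,h_i}}+a_i^+\varphi_{h^{i,h_{i-1}}}+c_i\sum_u\varphi_{h^{i,u}} .$$
So for $h\neq0$ we have $P\varphi_h=\sum_{h'\ne0}M(h,h')\varphi_{h'}$ up to an additive constant. Thus $M$ represents $P$ on functions modulo constants. Its eigenvalues are $\beta_1,\dots,\beta_{|\chi|-1}$, which are nonnegative. The last assertion is (P1).
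\end{proof}

\subsection{Proof of the bound $C(\delta)\gamma$ in Theorem \ref{thN}}\label{secC}
Put
$$\varepsilon=\frac{1-\theta}{1+\theta},\qquad m=\frac{1-\theta^2}{1+\theta^2}=\frac{2\varepsilon}{1+\varepsilon^2},\qquad\text{so that}\quad\gamma=\varepsilon m .$$
At inner sites the weights $a_i^\pm$, $d_i$ and $c_i$ take the values
$$a=\frac\theta{1+\theta}=\frac{1-\varepsilon}2,\qquad d=\delta\gamma,\qquad c=\frac{\varepsilon\theta^2}{1+(N-1)\theta^2}.$$
Note that
\begin{equation}\label{cid}
2c=\varepsilon\delta(1-m),\qquad(N-2)c=\varepsilon(1-\delta).
\end{equation}

Fix $y\in[0,1]$ and let $z=\sqrt{1-my}$, so that $0<1-m\le z^2\le1$. Let $S=\{0,h_n\}$ if $h_n\ne0$, and $S=\{0,1\}$ if $h_n=0$. This two-element set contains $h_0$ and $h_n$ and is not changed by any move. For $h\ne0$ define
$$F(h)=z^{\#\{j\,:\,h_j\notin S\}} .$$
We bound the contribution $1-Q_iF(h)/F(h)$ of each wall from below. In doing so we may use this formula for $F$ at $0$ as well, since that only increases $Q_iF$.

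\smallskip
a) \emph{Inner walls.} If both $h_{i-1}$ and $h_i$ lie in $S$, the contribution is at least
$$R_2:=d+(N-2)c(1-z^2)=\gamma\big(y+\delta(1-y)\big).$$
If neither lies in $S$, it is at least
$$R_0:=d-2c(z^{-2}-1)=\delta\gamma\Big(1-\frac{(1-m)y}{z^2}\Big)\ge0 .$$
If exactly one lies in $S$, it is at least
$$R_1:=1-\big(a+(N-2)c\big)z-\frac{a+2c}z=1-\frac{1+\varepsilon}2z-\frac{1-\varepsilon}{2z}+\frac{\delta\gamma(1-y)}z .$$
We used \eqref{cid} in all three cases. To estimate $R_1$, start from the identity
$$2-(1+\varepsilon)z-\frac{1-\varepsilon}z=\varepsilon(1-z^2)-(1-z)^2\Big(\frac{1-\varepsilon}z-\varepsilon\Big).$$
With $\sigma=\sqrt{1+\varepsilon^2}$ we have $z\ge\sqrt{1-m}=(1-\varepsilon)/\sigma$, and so
$$\frac{1-\varepsilon}z-\varepsilon\le\sigma-\varepsilon\le\frac{(1+\sigma-\varepsilon)^2}4\le\frac{\sigma^2(1+z)^2}4 .$$
Since $1-z^2=my$ and $\sigma^2m^2=2\gamma$, it follows that
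$$2R_1\ge\gamma\Big(y-\frac{y^2}2+2\delta(1-y)\Big)\ge0 .$$

\smallskip
b) \emph{Walls at $i=1$ or $i=n$.} The outer height lies in $S$, and there is a single move, of weight $\theta$. If the inner height lies in $S$, the contribution is at least $1-\theta\ge\gamma\ge R_2$. Otherwise it is at least $1-\theta/z$. This is at least $R_1$, because \eqref{cid} and $z^2\ge1-m$ give
$$z(1-R_1)\ge a+(a+\varepsilon)(1-m)=\frac1{1+\theta}\Big(\theta+\frac{2\theta^2}{1+\theta^2}\Big)\ge\theta .$$

\smallskip
All contributions are therefore nonnegative. If every height of $h\ne0$ lies in $S$, some wall has both sides in $S$. Otherwise, since $h_0,h_n\in S$, at least two walls have exactly one side in $S$. Hence $\cL F\ge\min\{R_2,2R_1\}F$, and Lemma \ref{dual} gives
$$n(1-\beta_1)\ge\gamma\min\Big\{y+\delta(1-y),\ y-\frac{y^2}2+2\delta(1-y)\Big\}.$$
For $\delta\le1/4$ take $y=1-2\delta$. The two entries are $1-2\delta+2\delta^2$ and $\frac12+2\delta^2$, and the second is the minimum. For $\delta\ge1/4$ take $y=\sqrt{\delta^2+2\delta}-\delta\in(0,1)$. Then $y^2=2\delta(1-y)$, and both entries equal $1-(1-\delta)(1-y)=C(\delta)$. \qed

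\subsection{Proof of Theorem \ref{thinf} a)}
\emph{Step 1: $g_N(\bt)\ge g_{kN}(\bt)$ for every integer $k\ge1$.}
By \eqref{markov}, reduction modulo $N$ maps the model with $kN$ colors to the model with $N$ colors and the same $\bt$. For $f$ on $\Z_N^n$, let $\bar f$ be its composition with this reduction. Then $\bar f$ and $f$ have the same variance. The function $\overline{E_if}$ does not depend on $x_i$, so
$$\|\bar f-E_i\bar f\|\le\|\bar f-\overline{E_if}\|=\|f-E_if\| .$$
The claim follows from \eqref{gap}. It now suffices to prove that $g_N(\bt)\to\Gamma:=\Gamma(\bt)$.

\smallskip
\emph{Step 2: the extreme walls.}
For $h\ne0$ let $H(h)=(\min W(h),\max W(h))\in\Delta$. Call a split $h\to h^{i,u}$ \emph{fresh} if $u$ is not a value of $h$. At a given wall, the fresh splits have total weight between $(N-n-1)c_i$ and $b_i$. The other splits have total weight at most $(n+1)/N$.

Call a left move at $i$ a \emph{cancellation} if $h_{i-2}=h_i$, and a right move a cancellation if $h_{i+1}=h_{i-1}$. Apart from cancellations, a left move, a right move and a fresh split at $i$ turn $W=W(h)$ into
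$$(W\setminus\{i\})\cup\{i-1\},\qquad(W\setminus\{i\})\cup\{i+1\},\qquad(W\setminus\{i\})\cup\{i-1,i+1\}$$
respectively. For each such move, cancellation or not, let $\hat H\in\Delta$ consist of the minimum and maximum of the displayed set. If $H(h)=(l,r)$, then $\hat H$ is as follows.
$$\begin{array}{c|ccc}
&\text{left move}&\text{right move}&\text{fresh split}\\ \hline
l<i<r&(l,r)&(l,r)&(l,r)\\
i=l<r&(l-1,r)&(l+1,r)&(l-1,r)\\
l<r=i&(l,r-1)&(l,r+1)&(l,r+1)\\
l=i=r&(i-1,i-1)&(i+1,i+1)&(i-1,i+1)
\end{array}$$
With the weights $a_i^-,a_i^+,b_i$, the last three rows are the transitions in the definition of $\cA$.

To control cancellations, let $n_u(h)$ be the number of maximal constant runs of $h$ with value $u$, and put
$$\rho(h)=\sum_u\max\{n_u(h)-1,0\}\in\{0,\dots,n\}.$$
A left move, right move or fresh split alters existing runs only at their ends, and a fresh value receives a single run. Hence these moves never increase $\rho$. A cancellation merges two runs of the same value, so it lowers $\rho$ by at least one.

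\smallskip
\emph{Step 3: $\liminf_N g_N(\bt)\ge\Gamma$.}
The matrix $\bar M=I-\cA/n$ is nonnegative, with spectral radius $1-\Gamma/n$. Let $\lambda<\Gamma$. By the Neumann series, $\Phi=(\cA-\lambda I)^{-1}\one$ is positive on $\Delta$, and $\cA\Phi\ge\lambda\Phi$. Put
$$L=\frac{\max_\Delta\Phi}{\min_\Delta\Phi},\qquad F(h)=L^{\rho(h)}\Phi(H(h)).$$
Neither $\Phi$ nor $L$ depends on $N$. Every left move, right move or fresh split $h\to h'$ satisfies
$$F(h')\le L^{\rho(h)}\Phi(\hat H).$$
For a cancellation this holds because $F(h')\le L^{\rho(h)-1}\max\Phi=L^{\rho(h)}\min\Phi$. In the other cases $H(h')=\hat H$ and $\rho(h')\le\rho(h)$. For the splits that are not fresh we use $F(h')\le L^{n+1}F(h)$. Summing over the walls with the help of the table, and using $a_i^-+a_i^++b_i=1$, we get
$$\cL F(h)\ge L^{\rho(h)}\cA\Phi(H(h))-\frac{n(n+1)L^{n+1}}NF(h)\ge\Big(\lambda-\frac{n(n+1)L^{n+1}}N\Big)F(h).$$
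Apply Lemma \ref{dual}, let $N\to\infty$, and then let $\lambda\uparrow\Gamma$.

\smallskip
\emph{Step 4: $\limsup_N g_N(\bt)\le\Gamma$.}
Let $N>n+1$. Take $\Phi\ge0$, $\Phi\neq0$, with $\bar M\Phi=(1-\Gamma/n)\Phi$, and put $F(h)=\Phi(H(h))\one_{\{\rho(h)=0\}}$. Every point of $\Delta$ equals $H(h)$ for some $h$ with $\rho(h)=0$, so $F\ne0$.

If $\rho(h)=0$, no cancellation is possible, and left moves, right moves and fresh splits keep $\rho=0$. For $1<i<n$ we have $d_i\to0$ as $N\to\infty$. So the fresh splits at such a site have total weight at least $\zeta_Nb_i$, where $\zeta_N\le1$ does not depend on $i$ or $h$ and $\zeta_N\to1$. For $i\in\{1,n\}$ the weight $b_i$ in $\cA$ multiplies a value of $\Phi$ outside $\Delta$, which is zero. Discarding the splits that are not fresh, we obtain from the table
$$MF(h)\ge\zeta_N\bar M\Phi(H(h))=\zeta_N(1-\Gamma/n)F(h).$$
When $\rho(h)>0$ we have $F(h)=0$, so $MF(h)\ge\zeta_N(1-\Gamma/n)F(h)$ holds as well. By (P2) and Lemma \ref{dual}, $\beta_1\ge\zeta_N(1-\Gamma/n)$. Let $N\to\infty$. \qed

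\subsection{Proof of Theorem \ref{thinf} b)}
Keep $\varepsilon=(1-\theta)/(1+\theta)$, and let $V(z)=2-2(z+\theta/z)/(1+\theta)$. Note that $\theta\ge3-2\sqrt2$ is equivalent to $(1+\sqrt\theta)^2\ge2$.

\smallskip
\emph{Lower bound.} Take $\Phi(l,r)=z^{r-l}$ on $\Delta$, with $\theta\le z\le1$. If $l<r$, each of the two endpoints contributes $V(z)/2$ to $\cA\Phi/\Phi$ when it is an inner site, and $1-\theta/z\ge V(z)/2$ otherwise. If $l=r$, the ratio $\cA\Phi/\Phi$ equals $\varepsilon(1-z^2)$ at an inner site, and $1-\theta\ge\varepsilon$ otherwise. By (P1),
$$\Gamma_n\ge\min\{V(z),\varepsilon(1-z^2)\}.$$
If $\theta\ge3-2\sqrt2$, take $z=\sqrt\theta$. Then $V(z)=G(\theta)\le\varepsilon(1-z^2)$. Otherwise take $z=z_1:=2\theta/(1-\theta)$, which lies in $(\theta,\sqrt\theta)$. Then $V(z_1)=\varepsilon(1-z_1^2)=G(\theta)$. Thus $\Gamma_n\ge G(\theta)$ for all $n$.

\smallskip
\emph{Upper bound.} For sequences $(\phi(j))_{j\ge0}$ define
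$$\cU\phi(0)=(2-\varepsilon)\phi(0)+\varepsilon\phi(2),\qquad
\cU\phi(j)=\frac{2\big(\phi(j+1)+\theta\phi(j-1)\big)}{1+\theta}\quad(j\ge1).$$
Fix $\lambda\in(G(\theta),2)$. We claim that there is a finitely supported $\phi\ge0$, $\phi\ne0$, with $\cU\phi\ge(2-\lambda)\phi$. The inequality needs checking only on the support of $\phi$.

If $\theta\ge3-2\sqrt2$, take $\phi(j)=\theta^{j/2}\sin(\pi j/k)$ for $j\le k$, and zero afterwards. On the support, $\cU\phi=(2-G(\theta))\cos(\pi/k)\phi$, so a large $k$ works. If $\theta<3-2\sqrt2$, let $z_2=\theta/z_1>z_1$ and take $\phi(j)=\max\{z_1^j-z_2^j/k,0\}$. Since $V(z_2)=V(z_1)$, we have $\cU\phi(j)\ge(2-G(\theta))\phi(j)$ for $j\ge1$. Also $\cU\phi(0)/\phi(0)\to2-G(\theta)$ as $k\to\infty$, so again a large $k$ works.

Now let $p\ge3$ be an integer. Put $\psi(u)=\cos(\pi u/(2p))$ for $|u|\le p$, and $\psi(u)=0$ otherwise. Then $\psi(u+j)+\psi(u-j)\ge2\cos(\pi/p)\psi(u)$ for $j=0,1,2$. For large $n$, the function $\Phi(l,r)=\phi(r-l)\psi(l+r-n)$ is supported in $\{3\le l\le r\le n-2\}$. On its support,
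$$(2I-\cA)\Phi(l,r)\ge\cos(\pi/p)\,\psi(l+r-n)\,\cU\phi(r-l)\ge(2-\lambda)\cos(\pi/p)\,\Phi(l,r).$$
By (P2), $2-\Gamma_n\ge(2-\lambda)\cos(\pi/p)$ for all large $n$. Let $n\to\infty$, then $p\to\infty$ and $\lambda\downarrow G(\theta)$. \qed

\subsection{Proof of Theorem \ref{thmain}}
Fix a real function on $\Z_N$ with mean $0$ and variance $1$ under the uniform law, and let $\xi_i$ be its value at $x_i$. By \eqref{markov}, the covariance matrix of $\xi$ is given by $\Sigma_{ij}=\theta_i\cdots\theta_{j-1}$ for $i\le j$. Let $\Lambda$ be the diagonal matrix with entries
$$\Lambda_i=\frac{1-s^2t^2}{(1-s^2)(1-t^2)}=\frac12\Big(\frac{1+s^2}{1-s^2}+\frac{1+t^2}{1-t^2}\Big).$$
The entries of $B=B(\bt)$ satisfy
$$B_{i,i-1}+stB_{i,i+1}=s,\qquad stB_{i,i-1}+B_{i,i+1}=t,\qquad1-sB_{i,i-1}-tB_{i,i+1}=\Lambda_i^{-1}.$$
These identities say that
\begin{equation}\label{inverse}
(I-B)\Sigma=\Lambda^{-1}.
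\end{equation}
So $\Lambda(I-B)=\Sigma^{-1}$ is symmetric and positive definite, and the eigenvalues of $B$ are real and smaller than $1$. For real $\nu$ and $w\in\mathbb R^n$ put $q_{\bt,\nu}(w)=2w^{\top}\Lambda(\nu I-B)w$. Since $\Lambda_kB_{k,k+1}=\theta_k/(1-\theta_k^2)$,
\begin{equation}\label{form}
q_{\bt,\nu}(w)=\nu(w_1^2+w_n^2)+\sum_{k=1}^{n-1}\frac{[\nu(1+\theta_k^2)-2\theta_k](w_k^2+w_{k+1}^2)+2\theta_k(w_k-w_{k+1})^2}{1-\theta_k^2}.
\end{equation}
This form is nonnegative if and only if $\nu\ge\mu(\bt)$. We write $\mu=\mu(\bt)$, and we write $\tilde B,\tilde\Sigma,\tilde\Lambda,\tilde\mu$ for the objects attached to $\sqrt{\bt}$.

\smallskip
a) \emph{The inequality $g_N(\bt)\le1-\mu$.} Let $Bw=\mu w$ with $w>0$, and take $f=\sum_i\Lambda_iw_i\xi_i$. By \eqref{inverse},
$$\Var_\pi f=w^\top\Lambda\Sigma\Lambda w=\frac{w^\top\Lambda w}{1-\mu}.$$
The variable $(B\xi)_i$ does not depend on $x_i$, and \eqref{inverse} gives $\|\xi_i-(B\xi)_i\|^2=\Lambda_i^{-1}$. Therefore
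$$\|f-E_if\|^2=\Lambda_i^2w_i^2\|\xi_i-E_i\xi_i\|^2\le\Lambda_i^2w_i^2\|\xi_i-(B\xi)_i\|^2=\Lambda_iw_i^2 .$$
Sum over $i$ and use \eqref{gap}.

\smallskip
b) \emph{The inequality $g_N(\bt)\ge1-\tilde\mu^2$.} By Theorem \ref{thinf} a) and (P1), it is enough to find $\Phi>0$ on $\Delta$ with $\cA\Phi\ge(1-\tilde\mu^2)\Phi$. Let $\tilde Bv=\tilde\mu v$ with $v>0$, and set $v_0=v_{n+1}=0$. Explicitly,
\begin{equation}\label{eigen}
\tilde\mu v_i=\frac{\sqrt s\,(1-t)v_{i-1}+\sqrt t\,(1-s)v_{i+1}}{1-st}.
\end{equation}
We take
$$\Phi(l,r)=v_lv_r\sqrt{\theta_l\cdots\theta_{r-1}} .$$

Let $l<r$. At the site $i=l$ we have $1-a_l^+=(1-t)/(1-st)$, so \eqref{eigen} gives
$$(1-a_l^+)\Phi(l-1,r)+a_l^+\Phi(l+1,r)=\tilde\mu\,\Phi(l,r).$$
The same holds at the right endpoint. Hence $\cA\Phi(l,r)=2(1-\tilde\mu)\Phi(l,r)\ge(1-\tilde\mu^2)\Phi(l,r)$.

Let $l=r=i$, and write $X=v_{i-1}$, $Y=v_{i+1}$ and $\tau=\sqrt{st}$. Squaring \eqref{eigen} and comparing the coefficients of $X^2$, $Y^2$ and $XY$, we find
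\begin{align*}
\cA\Phi(i,i)-(1-\tilde\mu^2)\Phi(i,i)&=(\tilde\mu v_i)^2-a_i^-X^2-a_i^+Y^2-b_i\tau XY\\
&=\frac{\tau(1-s)(1-t)}{(1-st)^2}\,(X-\tau Y)(Y-\tau X).
\end{align*}
This vanishes for $i\in\{1,n\}$, where $\tau=0$. Let $1<i<n$. Every column of $\tilde\Sigma$ satisfies $\tilde\Sigma_{i-1,j}\ge\tau\tilde\Sigma_{i+1,j}$ and $\tilde\Sigma_{i+1,j}\ge\tau\tilde\Sigma_{i-1,j}$. By \eqref{inverse}, $v=(1-\tilde\mu)\tilde\Sigma\tilde\Lambda v$ is a positive combination of these columns. So $X\ge\tau Y$ and $Y\ge\tau X$ (compare \cite[Lemma 7]{Nacu}), and the expression above is nonnegative.

\smallskip
c) \emph{The inequality $1-\tilde\mu^2\ge(1-\mu)/2$.} Let $\nu=\sqrt{(1+\mu)/2}$, so that $\nu>1/2$ and $\mu=2\nu^2-1$. We show that $2\nu\,q_{\sqrt{\bt},\nu}\ge q_{\bt,\mu}$ by comparing the terms of \eqref{form}. For the boundary terms, $2\nu^2\ge\mu$. Consider an edge $k$ and write $t=\theta_k$. The coefficients of $(w_k-w_{k+1})^2$ satisfy
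$$\frac{4\nu\sqrt t}{1-t}\ge\frac{2t}{1-t^2}.$$
The coefficients of $w_k^2+w_{k+1}^2$ differ by
$$2\nu\,\frac{\nu(1+t)-2\sqrt t}{1-t}-\frac{(2\nu^2-1)(1+t^2)-2t}{1-t^2}=\frac{(1+t-2\nu\sqrt t)^2}{1-t^2}\ge0 .$$
Since $q_{\bt,\mu}\ge0$, we conclude that $q_{\sqrt{\bt},\nu}\ge0$. Thus $\tilde\mu\le\nu$, which is the required inequality. \qed

\subsection{Proof of Corollary \ref{corlow} and of Theorems \ref{th3} and \ref{thN}}
Conjugation by the diagonal matrix with entries $(-1)^i$ turns $\tilde B$ into $-\tilde B$. So the eigenvalues $\mu_1,\dots,\mu_n$ of $\tilde B$ are symmetric about $0$, lie in $(-1,1)$ and include $\pm\tilde\mu$. By \eqref{inverse}, $(I-\tilde B)^{-1}=\tilde\Sigma\tilde\Lambda$. Taking traces,
$$n+2\sum_k\frac{\theta_k}{1-\theta_k}=\sum_i\tilde\Lambda_i=\sum_j\frac1{1-\mu_j}=\sum_j\frac1{1-\mu_j^2}\ge n-2+\frac2{1-\tilde\mu^2}.$$
Hence $1-\tilde\mu^2\ge\eta$, and Theorem \ref{thmain} gives $n(1-\beta_1)\ge\eta$.

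In the other direction, $q_{\bt,\mu}(\one)\ge0$ and Theorem \ref{thmain} give
$$n(1-\beta_1)\le1-\mu\le\frac{1+\sum_k\frac{1-\theta_k}{1+\theta_k}}{1+\sum_k\frac{1+\theta_k^2}{1-\theta_k^2}} .$$
The denominator is at least $1/\eta$, since $\frac{1+t^2}{1-t^2}\ge\frac t{1-t}$ on $(0,1)$. This proves the inequalities of Corollary \ref{corlow}. The asymptotic formula follows because every $\theta_k$ tends to $1$ as $T\to0$.

In the homogeneous case the sum in the numerator is $\gamma$ times the sum in the denominator, so the fraction is at most $\eta+\gamma$. Together with Section \ref{secC}, this proves Theorem \ref{thN}.

For $N=3$ we have $\gamma=9/(2e^{4/T}+2e^{2/T}+5)$ and $C(\delta)\ge C(2/3)=8/9$. Theorem \ref{th3} follows. \qed

\end{document}
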